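# Testing Lipschitz Functions on the Hypercube via $\ell_1$ Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

A function $f:\{0,1\}^d\to\mathbb R$ is *Lipschitz* if flipping one input bit changes its value by at most 1. Jha and Raskhodnikova proved that, for functions with values in $\delta\mathbb Z$, where $\delta\in(0,1]$, this property has a nonadaptive tester with one-sided error that runs in time $O(d\cdot\min\{d,r\}/(\delta\epsilon))$ on functions of image diameter $r>0$. Chakrabarty and Seshadhri improved the time to $O(d/\epsilon)$, for all real-valued functions, by analyzing alternating paths in a maximum weight matching.

We give a short, self-contained proof of both results. We show that a Lipschitz function closest to $f$ in $\ell_1$ distance differs from $f$ on at most $2V(f)$ points, where $V(f)$ is the number of hypercube edges that $f$ violates. The proof consists of a convexity inequality on a square and one perturbation of the closest function. It needs no matchings, no case analysis and no estimate of the image diameter.

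## 1 Introduction

Let $\mathcal H_d$ be the hypercube, the graph on $\{0,1\}^d$ in which two points are adjacent if they differ in exactly one coordinate. A function $f:\mathcal H_d\to\mathbb R$ is *$c$-Lipschitz* if $|f(x)-f(y)|\le c$ for every edge $\{x,y\}$, and *Lipschitz* if this holds with $c=1$. An edge with $|f(x)-f(y)|>1$ is *violated* by $f$. We write $V(f)$ for the number of violated edges.

The Lipschitz constant measures how robust a computation is to errors in its input. It also determines how much noise suffices to release the output with differential privacy [8]. With these applications in mind, Jha and Raskhodnikova [11] introduced the problem of *testing* the Lipschitz property. The task is to tell, from a few values of $f$, whether $f$ is Lipschitz or must be changed on at least an $\epsilon$ fraction of the domain to become so. The natural algorithm looks for a violation among random edges. To analyze it, one must show that a function with few violated edges can be repaired at few points.

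**Previous work on Lipschitz testing.** Sampling edges, and repairing the function one dimension at a time in the analysis, go back to the monotonicity tester of Goldreich *et al.* [10]. Jha and Raskhodnikova [11] carried out this plan for Lipschitz functions with values in $\delta\mathbb Z$, the integer multiples of $\delta$. They repair a dimension with a rounded *averaging operator* and measure progress by the *violation score*, the total amount by which edges are violated. The operator is split into steps of size $\delta$, and one step is analyzed by cases. Converting scores back to counts costs a factor of the image diameter divided by $\delta$. For this reason, their tester also estimates the diameter, and their analysis truncates the function. Awasthi *et al.* [1] extended the approach to hypergrids.

Chakrabarty and Seshadhri [5] removed the dependence on the range by a different method. They bound the distance to the property through a maximum weight matching of violated pairs, and form alternating paths between this matching and the edges of one dimension. An induction along each path, with several rematching arguments, shows that the path contains a violated edge. The dimension reduction of Chakrabarty *et al.* [4] builds on the same machinery. For monotonicity, Black, Kalemaj and Raskhodnikova [3] gave another proof of the analogous bound, based on decomposing a matching.

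### 1.1 Our Results and Techniques

**Testing the Lipschitz property on the hypercube.** Our contribution is a simpler proof of the following theorem, whose bound is due to [5]. The proof occupies Section 3 and relies on no outside results.

**Theorem 1.1 (Edge tester).** *Let $R$ be either $\mathbb R$ or $\delta\mathbb Z$ with $\delta\in(0,1]$. There is a nonadaptive tester with one-sided error for the Lipschitz property of functions $f:\mathcal H_d\to R$ that examines $\lceil 2d/\epsilon\rceil$ edges and runs in time $O(d/\epsilon)$.*

The main theorem of Jha and Raskhodnikova follows. Let $\mathrm{diam}(f)=\max_x f(x)-\min_x f(x)$ be the image diameter of $f$.

**Corollary 1.2 (Theorem 1.1 of [11]).** *For every $\delta\in(0,1]$, there is a nonadaptive tester with one-sided error for the Lipschitz property of functions $f:\mathcal H_d\to\delta\mathbb Z$ whose running time is*
$$O\!\left(\frac{d\cdot\min\{d,\mathrm{diam}(f)\}}{\delta\epsilon}\right).$$
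*On constant functions, where this expression vanishes, the time is $O(1/\epsilon)$, as it is for the tester of* [11].

**From $\ell_1$ distance to Hamming distance.** The proof has two steps. The first shows that the $\ell_1$ distance from a function to the Lipschitz property is at most its violation score (Lemma 3.2). We average over the reals, so nothing is rounded during the repair, and convexity replaces the small steps and the cases.

The second step converts this into a bound on the *number* of changed values. Take a Lipschitz function $g$ closest to $f$ in $\ell_1$, and move it a small distance $\eta$ towards $f$ at every point where the two differ. This saves $\eta$ per point. The resulting function violates only edges that $f$ violates, each by at most $2\eta$. By the first step, it can be made Lipschitz again at cost at most $2\eta V(f)$. Since $g$ was closest, the saving cannot exceed the cost. Hence $f$ and $g$ differ on at most $2V(f)$ points.

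**Relationship to earlier proofs.** The first step is a streamlined form of a known argument. The violation score, the averaging operator and the reduction to squares all come from [11]. Bounds on $\ell_1$ distance of this kind are used in [1] and in the work of Berman, Raskhodnikova and Yaroslavtsev on $L_p$-testing [2]. Ferreira Pinto [9] proves an analogue for monotonicity. The $\ell_1$ distance to the property is related to maximum weight matchings in [2, 7], so our function $g$ can be viewed as dual to the matching of [5], although we do not use this.

We have not found the second step in the literature on testing. Its final comparison is an instance of exact penalization, a standard principle in optimization [6]. The new point is to apply the $\ell_1$ bound to a perturbation of $g$, whose violations are all on the scale of $\eta$, instead of to $f$. This is why the range of $f$ plays no role.

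## 2 Preliminaries

**Property Testing.** For functions $f,g$ on $\mathcal H_d$, where $d\ge1$, let $Dist(f,g)$ be the number of points $x$ with $f(x)\ne g(x)$, and let $\|f-g\|_1=\sum_x|f(x)-g(x)|$. For $\epsilon\in(0,1)$, a function $f:\mathcal H_d\to R$ is *$\epsilon$-far* from Lipschitz if $Dist(f,g)\ge\epsilon2^d$ for every Lipschitz $g:\mathcal H_d\to R$. (Allowing real-valued $g$ when $R=\delta\mathbb Z$ could only shrink the set of far functions, so our results also hold under that convention.)

A *tester with one-sided error* accepts every Lipschitz function with probability 1 and rejects every $\epsilon$-far function with probability at least $2/3$. It is *nonadaptive* if its sequence of query points is chosen independently of the answers. As in [11], sampling a point or an edge, querying $f$ and comparing values take unit time, and a tester whose time bound depends on $f$ may stop before the end of its sequence. We use early stopping only to handle constant functions in Corollary 1.2.

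**Facts about Lipschitz functions.** The real-valued Lipschitz functions on $\mathcal H_d$ form a nonempty closed subset of a finite-dimensional space. Therefore, for every $f$, some Lipschitz $g:\mathcal H_d\to\mathbb R$ minimizes $\|f-g\|_1$. We call any such $g$ an *$\ell_1$ projection* of $f$. We also use the following standard fact.

**Fact 2.1.** *An edge violated by neither $f_1$ nor $f_2$ is violated by neither $\max(f_1,f_2)$ nor $\min(f_1,f_2)$.*

Indeed, when each of two numbers changes by at most 1, so do their maximum and their minimum.

## 3 Testing if a Function on $\mathcal H_d$ is Lipschitz

We first derive Theorem 1.1 and Corollary 1.2 from the next lemma, and then prove the lemma in Sections 3.1 and 3.2.

**Lemma 3.1 (Main).** *If $g$ is an $\ell_1$ projection of $f:\mathcal H_d\to\mathbb R$, then $Dist(f,g)\le2V(f)$.*

*Proof of Theorem 1.1.* The same algorithm works for both ranges.

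> EDGE-TEST$(f,d,\epsilon)$
> 1. Draw $\lceil2d/\epsilon\rceil$ independent, uniformly random edges of $\mathcal H_d$, and query $f$ at their endpoints.
> 2. **Reject** if one of these edges is violated. Otherwise, **accept**.

We claim that some Lipschitz function with values in $R$ differs from $f$ on at most $2V(f)$ points. For $R=\mathbb R$, this is Lemma 3.1. For $R=\delta\mathbb Z$, we rescale as in [11]. Let $c=\delta\lfloor1/\delta\rfloor\in(0,1]$. A multiple of $\delta$ exceeds $c$ iff it exceeds 1, so $V(f/c)=V(f)$. Applying Lemma 3.1 to $f/c$ and scaling back gives a $c$-Lipschitz $g$ with $Dist(f,g)\le2V(f)$. Round each value of $g$ down to a multiple of $\delta$. Since $c\in\delta\mathbb Z$, rounding preserves every inequality $g(x)\le g(y)+c$. It also preserves every equality $g(x)=f(x)$. This proves the claim.

A Lipschitz function is never rejected. If $f$ is $\epsilon$-far from Lipschitz, the claim gives $V(f)\ge\epsilon2^{d-1}$, so at least an $\epsilon/d$ fraction of the $d2^{d-1}$ edges are violated. The test then accepts with probability at most $(1-\epsilon/d)^{2d/\epsilon}\le e^{-2}<1/3$. □

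*Proof of Corollary 1.2.* If $f$ is not constant, then $\min\{d,\mathrm{diam}(f)\}\ge\delta$, so $O(d/\epsilon)$ is within the stated bound. To get time $O(1/\epsilon)$ on constant functions, query $1+\lceil2/\epsilon\rceil$ independent uniform points before running EDGE-TEST, and accept at once if all the values agree. An $\epsilon$-far function takes each value on at most a $1-\epsilon$ fraction of the domain, because constant functions are Lipschitz. It is therefore accepted with total probability at most $(1-\epsilon)^{2/\epsilon}+e^{-2}\le2e^{-2}<1/3$. □

### 3.1 Averaging over the reals

**Definition 3.1 (Violation score [11]).** *Let $\phi(s)=\max(0,|s|-1)$. The* score *of an edge $\{x,y\}$ under $h:\mathcal H_d\to\mathbb R$ is $\phi(h(x)-h(y))$. Let $VS^i(h)$ be the total score of the edges along dimension $i$, and let $VS(h)=\sum_{i=1}^dVS^i(h)$.*

**Lemma 3.2.** *For every $h:\mathcal H_d\to\mathbb R$, there is a Lipschitz $h^*:\mathcal H_d\to\mathbb R$ with $\|h-h^*\|_1\le VS(h)$.*

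*Proof.* For $t\in\mathbb R$, let $\bar t$ be the point of $[-\frac12,\frac12]$ nearest to $t$. Define the averaging operator $A_i$ as follows. On each edge along dimension $i$, write the values of $h$ at the endpoints with $i$th coordinate 0 and 1 as $m-t$ and $m+t$, respectively. Replace them by $m-\bar t$ and $m+\bar t$. The edge is now not violated, and its two values have moved by $2|t-\bar t|=\phi(2t)$ in total, which was its score. Thus,
$$VS^i(A_i[h])=0\qquad\text{and}\qquad\|h-A_i[h]\|_1=VS^i(h).\tag{1}$$

Next we show that
$$VS^j(A_i[h])\le VS^j(h)\qquad\text{for all }j\ne i.\tag{2}$$
Fix all coordinates other than $i$ and $j$ to obtain a square. Let its two edges along dimension $i$ carry the values $m\mp t$ and $n\mp u$. Then its two edges along dimension $j$ have total score $\psi(t-u)$, where
$$\psi(s)=\phi(m-n-s)+\phi(m-n+s).$$
After $A_i$ is applied, their total score is $\psi(\bar t-\bar u)$. The function $\psi$ is even and convex, hence nondecreasing in $|s|$, and $|\bar t-\bar u|\le|t-u|$. Summing over the squares gives (2).

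Now let $h_0=h$ and $h_i=A_i[h_{i-1}]$ for $i=1,\dots,d$. By (1) and (2), $VS^i(h_d)\le VS^i(h_i)=0$ for all $i$, so $h^*=h_d$ is Lipschitz. Moreover,
$$\|h-h^*\|_1\le\sum_{i=1}^d\|h_{i-1}-h_i\|_1=\sum_{i=1}^dVS^i(h_{i-1})\le\sum_{i=1}^dVS^i(h)=VS(h).\qquad\square$$

### 3.2 Perturbing the projection

*Proof of Lemma 3.1.* Choose $\eta>0$ such that $\eta\le|f(x)-g(x)|$ whenever $f(x)\ne g(x)$, and define
$$h=\max\bigl(g-\eta,\ \min(f,\ g+\eta)\bigr).$$
Where $f$ and $g$ agree, $h$ agrees with them. At every other point, $h$ is exactly $\eta$ closer to $f$ than $g$ is. Hence,
$$\|f-h\|_1=\|f-g\|_1-\eta\cdot Dist(f,g).\tag{3}$$

The functions $g-\eta$ and $g+\eta$ are Lipschitz, so by Fact 2.1 every edge violated by $h$ is violated by $f$. Each such edge has score at most $2\eta$ under $h$, because $h$ is everywhere within $\eta$ of the Lipschitz function $g$. Hence,
$$VS(h)\le2\eta\cdot V(f).\tag{4}$$

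Let $h^*$ be the Lipschitz function that Lemma 3.2 provides for $h$. By the minimality of $g$, the triangle inequality, (3) and (4),
$$\|f-g\|_1\le\|f-h^*\|_1\le\|f-h\|_1+VS(h)\le\|f-g\|_1-\eta\cdot Dist(f,g)+2\eta\cdot V(f).$$
Cancelling $\|f-g\|_1$ and dividing by $\eta$ gives $Dist(f,g)\le2V(f)$. □
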